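# The Resolution Limit of Change Point Detection via Multivariate Singular Spectrum Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The change point detector based on multivariate singular spectrum analysis (mSSA) scores each window of $L$ observations by its squared distance from a $k$-dimensional subspace of pre-change dynamics. The part of a change that lies in this subspace is lost. We ask how much of a new frequency can be lost in this way, and we determine the worst case. Suppose that the new frequency is at least $\Delta$ away from $k$ old ones, which may cluster or coincide. The fraction of its energy that is guaranteed to reach the score is $\sqrt{(1-x^2)_+}+O(k^{-1/8})$, where $x=k/(L\sin(\Delta/2))$, uniformly in $L$ and $\Delta$. A polynomial trend attains this value, and for $x>1$ it lets through only an exponentially small fraction. If the old modes may also decay or grow, the sharp law is $1-x$, for a natural extension of $x$. We also find how long the score can stay silent after the change, and derive the resulting detection delay.

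## 1 Introduction

Online change point detection (CPD) seeks to raise an alarm soon after the dynamics of a time series change. Methods based on singular spectrum analysis (SSA) learn a subspace that contains the windows of the pre-change signal, and then monitor the distance of new windows from it [7, 11]. Alanqary, Alomar and Shah [2] combined this score with a cumulative sum (CUSUM) statistic in the multivariate setting. For a threshold $h$, they obtain a detection delay of $O(h)$ and a time to false alarm of $\exp(\Omega(h))$.

Their guarantee requires the affinity $\delta$, the cosine of the smallest angle between the pre-change and post-change subspaces, to be less than one. They do not relate $\delta$ to the frequencies of the signal or to the window length. Moreover, $\delta=1$ as soon as the two subspaces share a mode, as when a new tone appears on a persisting background. Hence their analysis does not say which new frequencies a given window can detect.

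One might expect a distance of order $1/L$ from the old frequencies to suffice. However, the span of clustered exponentials can nearly contain frequencies far from all of them. In this work, we answer the following question: *how much of a new tone can $k$ old modes hide from the detector, and for how long?*

The worst case is governed by one number. For old modes $\lambda_1^t,\dots,\lambda_k^t$ and a new tone $z^t$ with $|z|=1$, define the *load*
$$x=\frac1L\sum_{j=1}^k\frac{1+|\lambda_j|}{|z-\lambda_j|}.$$

**Summary of contributions.**

1. We bound from below the share of the tone that reaches the score, for every configuration of old modes (Theorem 4.1). The bound also locates the part of the window in which the tone is seen. No separation among the old modes is assumed, and the constant is absolute. This is our main result.
2. We show that the bounds are attained (Theorem 4.2 and Corollary 4.1). Table 1 summarizes them.
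3. We show that $x=1$ is a sharp threshold between a constant share and an exponentially small one (Theorem 4.3).
4. We convert these results into run lengths for the algorithm of [2], without any condition on $\delta$ (Theorem 4.4).

**Related work.** Appendix A discusses the closest results and the origins of our tools.

Table 1: Worst cases at load $x\le1$, in the limit where each mode contributes a vanishing amount to the load.

| Old modes | Share of the tone that is seen | Silent period after the change | Attained by |
|---|---|---|---|
| Undamped | $\sqrt{1-x^2}$ | $\frac L2\big(1-\sqrt{1-x^2}\big)$ | a polynomial trend |
| Arbitrary | $1-x$ | $xL$ | a repeated real root |

## 2 Problem Setup

As in [2], we observe $\mathbf X(t)=\mathbf f(t)+\mathbf e(t)\in\mathbb R^N$, where the noise entries are i.i.d. $N(0,\sigma^2)$. The signal equals $\mathbf f_0$ before an unknown time $\tau$ and $\mathbf f_1$ from then on. We write $\mathbf X(t-L+1:t)$ for the $L\times N$ matrix of the latest $L$ observations. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

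### 2.1 Time Series Model

The main examples of the spatio-temporal model of [1, 2] are finite sums of products of harmonics, polynomials and exponentials. These are the solutions of linear recurrences, and we describe them by their roots.

**Definition 2.1** (Background). *A background is a multiset $\Lambda=\{\lambda_1,\dots,\lambda_k\}\subset\mathbb C\setminus\{0\}$ with $1\le k\le L$. A sequence $f$ follows $\Lambda$ if $\prod_j(S-\lambda_j)f=0$, where $(Sf)(n)=f(n+1)$. The background is undamped if all $\lambda_j$ lie on the unit circle $\mathbb T$.*

Let $\mathbb L_\Lambda\subset\mathbb C^L$ be the $k$-dimensional space of windows $(f(0),\dots,f(L-1))$ of such sequences. Let $P$ be the orthogonal projection onto it, and let $P^\perp=I-P$. The *polynomial trend* is the background $\lambda_1=\dots=\lambda_k=1$, whose space consists of the polynomials of degree less than $k$.

Each channel of $\mathbf f_0$ is assumed to follow a background $\Lambda$ that is closed under conjugation.

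### 2.2 Changes and Their Visibility

We consider real post-change signals of the form
$$\mathbf f_1(t)=\mathbf g(t)+\sum_{\ell}\mathbf w_\ell z_\ell^{\,t}.\tag{1}$$
Here the channels of $\mathbf g$ follow $\Lambda$, the finitely many $z_\ell\in\mathbb T$ are distinct, and $\mathbf w_\ell\in\mathbb C^N$. Thus the old modes may persist, vanish or change amplitude.

**Definition 2.2** (Visibility). *Let $a_z=(1,z,\dots,z^{L-1})$ for $z\in\mathbb T$. For an interval of integers $J\subset\{0,\dots,L-1\}$, set*
$$v(z,J)=\tfrac1L\|P^\perp(1_Ja_z)\|^2,\qquad v(z)=\tfrac1L\|P^\perp a_z\|^2 .$$

So $v(z)\in[0,1]$ is the share of a steady tone that reaches the score. A tone that was added to the background $n$ steps ago occupies $J=\{L-n,\dots,L-1\}$.

**Definition 2.3** (Load and grain). *Let $s(\lambda,z)=(1+|\lambda|)/|z-\lambda|$ and $s_j=s(\lambda_j,z)$. The load and the grain of $\Lambda$ at $z$ are*
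$$x=\frac1L\sum_js_j,\qquad\eta=\frac1L\max_js_j .$$

Since $s_j\ge1$, we have $1/L\le\eta\le x$. An undamped root at arc distance $\Delta$ from $z$ has $s_j=1/\sin(\Delta/2)$.

## 3 Algorithm

We analyze the algorithm of [2] without modification.

**Step I: Subspace estimation.** Cut the first $T_0$ observations of each channel into disjoint blocks of length $L$, and use all the blocks as the columns of one matrix, the stacked Page matrix. Let $\hat P$ project onto its $k$ leading left singular vectors.

**Step II: Detection scores.** For $t>T_0$, compute $D(t)=\|\hat P^\perp\mathbf X(t-L+1:t)\|_F^2-c$.

**Step III: CUSUM test.** Following Page [12], set $y(T_0)=0$ and $y(t)=\max\{y(t-1)+D(t),0\}$. Stop at $\hat\tau=\inf\{t:y(t)\ge h\}$, where $h>0$.

We write the shift as $c=N(L-k)\sigma^2+L\mu_0$, so that $\mu_0$ is the margin per time step above the noise floor.

## 4 Theoretical Analysis

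**Average running length.** Conditionally on the first $T_0$ observations, let $ARL_0$ and $ARL_1$ be the expectations of $\hat\tau-T_0$ when $\tau=\infty$ and when $\tau=T_0+1$, respectively.

**Operating assumption.** Only Theorem 4.4 uses the following assumption. The other results are deterministic.

**Assumption 4.1** (Estimation bias). *Every $L\times N$ window $\mathbf Y$ of $\mathbf f_0$ or $\mathbf f_1$ satisfies $\big|\|\hat P^\perp\mathbf Y\|_F^2-\|P^\perp\mathbf Y\|_F^2\big|\le\beta L$.*

This holds with $\beta=0$ for the exact subspace. It holds with $\beta=B\|\hat P-P\|_{op}$ if $\|\mathbf f_0(t)\|^2,\|\mathbf f_1(t)\|^2\le B$ for all $t$. When the noiseless Page matrix has rank $k$, this operator norm is the error bounded in [2, Proposition 4.1].

**Main results.** All proofs are in Appendix B. We write $|J\cap W|$ for the number of elements of $J$ in $W$.

**Theorem 4.1** (Guaranteed visibility). *Let $\Lambda$ be any background, and let $z\in\mathbb T$ have load $x\le1$. There is an interval $W\subset[0,L]$ of length $(1-x)L$ such that*
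$$v(z,J)\ge\frac{|J\cap W|}{L}-C\eta^{1/8}\quad\text{for every interval }J.\tag{2}$$
*If $\Lambda$ is undamped, then (2) holds with*
$$W=W_x:=\Big[\tfrac L2\big(1-\sqrt{1-x^2}\big),\ \tfrac L2\big(1+\sqrt{1-x^2}\big)\Big].$$
*In particular, $v(z)\ge1-x-C\eta^{1/8}$ in general, and $v(z)\ge\sqrt{1-x^2}-C\eta^{1/8}$ in the undamped case.*

**Theorem 4.2** (Attainment). *Suppose that $x\le1$. The reverse inequality $v(z,J)\le|J\cap W|/L+C\eta^{1/8}$ holds for every interval $J$ in each of the following cases.*

1. *$\Lambda$ is the polynomial trend and $W=W_x$.*
2. *$z=1$ and all roots equal a positive number $r\ne1$. Here $W=[xL,L]$ if $r<1$, and $W=[0,(1-x)L]$ if $r>1$.*

**Corollary 4.1** (Quarter-circle law). *Let $1\le k\le L$ and $0<\Delta\le\pi$. Let $v^*$ be the infimum of $v(z)$ over all undamped backgrounds of size $k$ and all $z$ at arc distance at least $\Delta$ from every root. Then*
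$$\left|v^*-\sqrt{\Big(1-\frac{k^2}{L^2\sin^2(\Delta/2)}\Big)_+}\right|\le Ck^{-1/8}.$$

The next result does not need a small grain.

**Theorem 4.3** (Threshold).

1. *For every background, $x\le1-2/L$ implies $v(z)\ge(1-x)^4/C$.*
2. *For the polynomial trend, $x>1$ implies $v(z)\le\exp\big(-2k(\operatorname{arcosh}x-\sqrt{1-x^{-2}})\big)$.*

**Theorem 4.4** (Run lengths). *Let Assumption 4.1 hold with $\beta<\mu_0$. For the change (1), set*
$$\mu=\sum_\ell\|\mathbf w_\ell\|^2v(z_\ell),\qquad\kappa_\pm=L(\mu-\mu_0\pm\beta).$$
*There are $C_0,C_1>0$, independent of $h$, such that:*

1. *$ARL_0\ge C_0e^{C_1h}$.*
2. *If $\kappa_->0$, then $(1-o(1))h/\kappa_+\le ARL_1\le(1+o(1))h/\kappa_-$ as $h\to\infty$.*
3. *If $\kappa_+<0$, then $ARL_1\ge C_0e^{C_1h}$.*

*Interpretation.* Consider one new real sinusoid of total power $p=\sum_\ell\|\mathbf w_\ell\|^2>\mu_0$, and neglect $\beta$ and the $O(k^{-1/8})$ error. The delay is linear in $h$ on every undamped background at distance at least $\Delta$ when
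$$L\sin(\Delta/2)>\frac{k}{\sqrt{1-(\mu_0/p)^2}}.$$
In that case the worst delay is asymptotic to $h\big/\big(p\sqrt{L^2-k^2/\sin^2(\Delta/2)}-\mu_0L\big)$. When the inequality is reversed, a polynomial trend makes the delay exponential in $h$.

Hence, for a small margin and $k\ll L$, the resolution of the detector is $2k/L$. With the window $L=\lfloor\sqrt{NT_0}\rfloor$ that [2] recommends for $N\le T_0$, this is about $2k/\sqrt{NT_0}$.

The position of $W_x$ also matters, because a new tone enters at the end of the window. On a polynomial trend, the score hardly responds during the first $\frac L2(1-\sqrt{1-x^2})$ steps. By (2), no undamped background of the same load and small grain keeps it silent for appreciably longer.

## 5 Evaluation on an Example

Take the polynomial trend and $z=e^{20i/L}$, and let $L\to\infty$. Then $x\to k/10$. The Legendre expansion of $e^{10it}$ on $[-1,1]$ gives $v(z)\to1-\sum_{n<k}(2n+1)j_n(10)^2$, where $j_n$ is the spherical Bessel function. Table 2 shows that the law is informative at small orders, with the largest deviation near $x=1$.

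Table 2: Limiting visibility on a polynomial trend.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $v(z)$ | .98 | .95 | .94 | .84 | .80 | .78 | .58 | .32 | .13 | .04 | .01 |
| $\sqrt{(1-x^2)_+}$ | .98 | .95 | .92 | .87 | .80 | .71 | .60 | .44 | 0 | 0 | 0 |

## 6 Limitations

The exponent $1/8$ is not optimized, and we do not compute $C$. The resolution limit concerns the mSSA score, and does not bind tests that track amplitudes across many windows. Subspace estimation enters only through $\beta$, which may be large for a clustered background observed in strong noise. We do not analyze the moving-window variant of [2].

# A Related Work

**Clustered exponentials.** The quantity $\sqrt{v(z)}$ is the noise-space correlation of the MUSIC algorithm, whose stability under noise is studied in [9, 10]. Batenkov et al. [3] prove that the subspaces of two distant clusters are nearly orthogonal, and [6] gives a multivariate version. The result of [3] bounds $v(z)$ from below when the old frequencies form a cluster of diameter $O(1/L)$, with constants that depend on the size of the cluster. It does not identify a threshold or a limit law.

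A standard device for arbitrary configurations is to multiply one annihilating factor per root [9, 15]. In continuous time, cosine factors give $v\ge1-\pi k/(L\Delta)$. This misses the threshold by a factor $\pi/2$, and its loss is linear in the load, whereas the sharp loss is quadratic at small loads. Zhang [16] recently showed that exponential sums with arbitrary real frequencies grow outside a window at the Chebyshev rate, up to a constant in the exponent. Colliding frequencies supply the extremal examples there as well. We know of no earlier form of Theorem 4.1 or Corollary 4.1.

**Potential theory.** For distinct undamped roots, $Lv(z)/2\pi$ is the density of the remaining eigenvalues of an $L\times L$ Haar unitary matrix conditioned to have eigenvalues at $\Lambda$. When the roots coincide and $k$ is proportional to $L$, the profile $\sqrt{1-x^2}$ is the known limiting density of the circular Jacobi ensemble [5]. Related asymptotics hold for Christoffel functions with a fixed external field [14]. Thus the profile of the extremal example is classical. Our contribution is the lower bound for every configuration, uniformly over all scales, together with its localization in the window.

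The potentials in Lemma B.1 are equilibrium potentials in the field of a point charge [13], and Theorem 4.3(2) is an estimate of the type in [8]. The proof of Theorem 4.2(1) treats $P$ as a spectral projection of a difference operator, an idea used in [4]. Our main tool, Lemma B.2, lets us add one-root potentials instead of multiplying one-root polynomials, and this removes the factor $\pi/2$. The proof of Theorem 4.4 is standard, and uses the splitting into residue classes from [2].

# B Proofs of Results in Section 4

## B.1 Definitions and Helper Lemmas

We write $dw$ for normalized arc length on $\mathbb T$. We use standard properties of subharmonic functions: the maximum principle, the sub-mean inequality, monotonicity of circle means, and subharmonicity of $e^{2u}$ for subharmonic $u$. The logarithmic potential of a continuous density on $\mathbb T$ is continuous on $\mathbb C$. Note also that $s(1/\bar\lambda,z)=s(\lambda,z)$ for $z\in\mathbb T$.

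**Lemma B.1** (One-root potential). *Let $p\in\mathbb C\setminus\{0\}$ and $m\ge1$. There are a continuous $\rho\ge0$ on $\mathbb T$ with $\int\rho\,dw=m-1$, and a function*
$$u_{p,m}(\zeta)=\log|\zeta-p|+\int\log|\zeta-w|\,\rho(w)\,dw+\text{const},$$
*with the following properties.*

1. *$u_{p,m}\le0$ on $\mathbb T$, with equality at every $z$ such that $s(p,z)\le m$.*
2. *At every such $z$, $\rho(z)\ge m-s(p,z)$. If $|p|=1$, then $\rho(z)=\sqrt{m^2-s(p,z)^2}$.*
3. *Let $p=1$ and $\theta_0=2\arcsin(1/m)$. For $0<\theta<\theta_0$, we have $\rho(e^{\pm i\theta})=0$ and $\frac{d}{d\theta}u_{1,m}(e^{i\theta})=\frac12\sqrt{\sin^{-2}(\theta/2)-m^2}$.*

*Proof.* If $m=1$, take $\rho=0$ and $u_{p,1}=-\log s(p,\cdot)$. Now let $m>1$. The difference $\log|\zeta-p|-\log|\zeta-1/\bar p|$ is constant on $\mathbb T$. By reflection and rotation, we may therefore assume $p=r\in(0,1]$. Put $d_0=(1+r)/m$, so that $s(r,z)\le m$ means $|z-r|\ge d_0$.

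Suppose first that $d_0\le1-r$. Take
$$\rho(w)=m-\frac{1-r^2}{|w-r|^2}\ge m-s(r,w)\ge0 .$$
By the Poisson formula, $\int\log|\zeta-w|\rho(w)\,dw=-\log|\zeta-r|$ on $\mathbb T$. Hence $u_{r,m}$ vanishes on all of $\mathbb T$ when the constant is zero.

Otherwise $1-r<d_0<1+r$. Choose $\theta_0\in(0,\pi)$ with $|e^{i\theta_0}-r|=d_0$, and let $Q(\zeta)=(\zeta-e^{i\theta_0})(\zeta-e^{-i\theta_0})$. Take the branch of $\sqrt Q$ on the closed disc that is positive on $[-1,1]$, and set
$$H(\zeta)=\frac{r(1-\zeta)\big(m\sqrt{Q(\zeta)}-1-\zeta\big)}{(r-\zeta)(1-r\zeta)}.$$
Since $m\sqrt{Q(r)}=1+r$, the singularity at $r$ is removable, also when $r=1$. Thus $H$ is analytic in the disc and continuous on its closure, with $H(0)=m-1$.

Let $\zeta=e^{i\theta}$ with $0<\theta\le\pi$, and let $d=|\zeta-r|$. Then
$$(r-\zeta)(1-r\zeta)=-\zeta d^2,\qquad\sqrt r\,(1-\zeta)=-ie^{i\theta/2}\sqrt{d^2-(1-r)^2},\qquad rQ(\zeta)=\zeta(d_0^2-d^2).$$
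The signs of $\sqrt Q$ are fixed by its positivity at $\pm1$, and we obtain
$$H(\zeta)+\frac{2ir\sin\theta}{d^2}=\frac{m\sqrt{d^2-(1-r)^2}}{d^2}\times\begin{cases}i\sqrt{d_0^2-d^2},&\theta\le\theta_0,\\ \sqrt{d^2-d_0^2},&\theta\ge\theta_0.\end{cases}\tag{3}$$
Let $\rho=\operatorname{Re}H$ on $\mathbb T$. It is even in $\theta$, nonnegative, and has mean $m-1$. Moreover, $H(\zeta)=\int\frac{w+\zeta}{w-\zeta}\rho(w)\,dw$ in the disc.

The angular derivative of $\log|\zeta-w|$ is $\frac12\operatorname{Im}\frac{w+\zeta}{w-\zeta}$, and that of $\log d$ is $r\sin\theta/d^2$. Passing to the boundary, we see that $\frac d{d\theta}u_{r,m}(e^{i\theta})$ is half the imaginary part of (3). So $u_{r,m}(e^{i\theta})$ increases on $(0,\theta_0)$ and is constant on $[\theta_0,\pi]$. Normalizing this value to zero proves part 1.

For $\theta\ge\theta_0$, the inequality $1-r<d_0$ gives
$$\rho\ge m(1-d_0^2/d^2)\ge m(1-d_0/d)=m-s(r,\zeta).$$
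The remaining claims are (3) with $r=1$. $\square$

Now fix a background $\Lambda$ and numbers $m_j\ge1$ with $M=\sum_jm_j<L$. Put $p_j=1/\bar\lambda_j$ and
$$u=\sum_ju_{p_j,m_j},\qquad\psi(\zeta)=M\log^+|\zeta|-u(\zeta).\tag{4}$$
From here on, $\rho$ denotes the sum of the corresponding densities. The maximum principle, applied to $u$ inside $\mathbb T$ and to $u-M\log|\zeta|$ outside, gives $\psi\ge0$.

Extend $f\in\mathbb L_\Lambda$ by its recurrence, keep $\|f\|$ for its norm on the window, and define
$$F(\zeta)=\sum_{n=0}^{L-1}\overline{f(n)}\zeta^n,\qquad R_0(\zeta)=\sum_{n\ge0}\overline{f(n)}\zeta^n,\qquad R_1(\zeta)=\sum_{n\ge0}\overline{f(n+L)}\zeta^n .$$
Both $R_0$ and $R_1$ continue to rational functions of the form $q(\zeta)/\prod_j(\zeta-p_j)$ with $\deg q<k$. They satisfy
$$F=R_0-\zeta^LR_1 .$$
The next lemma limits the cancellation between these two terms.

**Lemma B.2** (Splitting). *On every circle centered at $0$, the root mean squares of $|R_0|e^{-\psi}$ and $|R_1|e^{-\psi}$ are at most $5\|f\|/(1-M/L)$.*

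*Proof.* Let $R\in\{R_0,R_1\}$. The terms $\log|\zeta-p_j|$ in $u$ cancel the denominator of $R$, so that
$$\log|R|+u=\log|q|+\int\log|\zeta-w|\rho(w)\,dw+\text{const}.$$
Hence $|R|^2e^{2u}$ extends to a continuous subharmonic function on $\mathbb C$. The function $|\zeta|^{-2M}|R|^2e^{2u}$ is subharmonic on $\mathbb C\setminus\{0\}$ and tends to zero at infinity.

Let $A_0(r)$ and $A_1(r)$ be the root mean squares of $|R_0|e^u$ and $|R_1|e^u$ on $|\zeta|=r$. By the above, both are nondecreasing, and both become nonincreasing when multiplied by $r^{-M}$. It therefore suffices to bound $A_0(1)$ and $A_1(1)$.

For $r\le1$, we have $u\le0$ on $|\zeta|=r$, and the root mean square of $F$ is at most $\|f\|$. The triangle inequality gives $|A_0(r)-r^LA_1(r)|\le\|f\|$. Using this at $r=e^{-1/L}$ and at $r=1$,
$$e^{-M/L}A_0(1)\le A_0(e^{-1/L})\le e^{-1}A_1(1)+\|f\|\le e^{-1}A_0(1)+(1+e^{-1})\|f\|.$$
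Thus
$$A_0(1)\le\frac{(e+1)\|f\|}{e^{1-M/L}-1}\le\frac{4\|f\|}{1-M/L}.$$
Finally, $A_1(1)\le A_0(1)+\|f\|$. $\square$

## B.2 Proof of Theorem 4.1

Let $\gamma=\eta^{1/8}$, and note that $\gamma L\ge1$. If $\gamma>1/2$, then (2) is trivial. It is also trivial if $x>1-2\gamma^2$, since $W$ then has length at most $2\gamma L$. We exclude both cases.

**Step I. Choice of the potential.** In (4), take $m_j=(1-\gamma^2)s_j/x$. Then $m_j\ge(1+\gamma^2)s_j$ and $M=(1-\gamma^2)L$.

We use the coordinate $\zeta=ze^{i\xi}$ and write $y=|\operatorname{Im}\xi|$. The lower half-plane corresponds to $|\zeta|>1$. Let $\alpha_0=\gamma^2/(4\eta L)\le1/16$. For $|\xi|\le\alpha_0$, we have $|\zeta-z|\le\gamma^2/(2s_j)$ for every $j$, and so
$$\frac{|\zeta-p_j|}{1+|p_j|}\ge\frac{1-\gamma^2/2}{s_j}\ge\frac1{m_j}.$$
Consequently, $R_0$ and $R_1$ have no poles in the disc $|\xi|\le\alpha_0$. The function $\psi$ is continuous on this disc and harmonic in each open half. By Lemma B.1(1), it vanishes on the real diameter.

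**Step II. Growth of $\psi$ near $z$.** In either half-disc, write $\xi=|\xi|e^{\pm i\phi}$ with $0\le\phi\le\pi$, and expand
$$\psi=\sum_{n\ge1}c_n(|\xi|/\alpha_0)^n\sin n\phi .$$
Since $\psi\ge0$ and $|\sin n\phi|\le n\sin\phi$, the coefficients satisfy $|c_n|\le nc_1$. Let $b_0$ and $b_1$ be the normal derivatives $c_1/\alpha_0\ge0$ at $\xi=0$ in the lower and upper half-disc, respectively. Set
$$\alpha=\gamma\alpha_0=\frac{1}{4\gamma^5L}.$$
As $\sum_nn^2\gamma^{n-1}\le1+C\gamma$, for $|\xi|\le\alpha$ we get
$$\psi\le(1+C\gamma)b_0y\ \text{ in the lower half},\qquad\psi\le(1+C\gamma)b_1y\ \text{ in the upper half}.\tag{5}$$

The derivative of $\int\log|\zeta-w|\rho(w)\,dw$ with respect to $\log|\zeta|$ is
$$\frac12\int\Big(1-\frac{1-|\zeta|^2}{|w-\zeta|^2}\Big)\rho(w)\,dw .$$
It jumps by $\rho(z)$ as $\zeta$ crosses $\mathbb T$ outward at $z$. The corresponding derivatives of $u$ are $b_1$ inside and $M-b_0$ outside. By Lemma B.1(2),
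$$b_0+b_1=M-\rho(z)\le\sum_js_j=xL.\tag{6}$$

If $\Lambda$ is undamped, then $\psi(1/\bar\zeta)=\psi(\zeta)$, so $b_0=b_1$. In this case Lemma B.1(2) gives $\rho(z)=L\sqrt{(1-\gamma^2)^2-x^2}$. Hence
$$b_0=b_1\le\tfrac L2\big(1-\sqrt{1-x^2}\big)+\gamma L.\tag{7}$$

**Step III. The middle of the window is visible.** Let $I=\{n_0,\dots,n_1-1\}$, where
$$n_0\ge b_0+C'\gamma L,\qquad L-n_1\ge b_1+C'\gamma L.\tag{8}$$
Here $C'$ exceeds the constant in (5) by one. We claim that
$$\|P(1_Ia_z)\|\le C\gamma\sqrt L.\tag{9}$$

Take $f\in\mathbb L_\Lambda$ with $\|f\|=1$. Then
$$\langle1_Ia_z,f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F(ze^{i\xi})K(\xi)\,d\xi,\qquad K(\xi)=\sum_{n\in I}e^{-in\xi}=\frac{e^{-in_0\xi}-e^{-in_1\xi}}{1-e^{-i\xi}}.$$
On $[-\pi,\pi]$ we have $|K|\le\pi/|\xi|$. By Cauchy–Schwarz and Parseval, the range $|\xi|>\alpha$ contributes at most $C\alpha^{-1/2}\le C\gamma^{5/2}\sqrt L$.

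On $[-\alpha,\alpha]$, substitute $F=R_0-\zeta^LR_1$. The kernel $K$ is entire. We may therefore move the integral of $R_0K$ to the lower semicircle $|\xi|=\alpha$, and that of $\zeta^LR_1K$ to the upper one. On these semicircles, respectively,
$$|K|\le C\alpha^{-1}e^{-n_0y},\qquad|\zeta^LK|\le C\alpha^{-1}e^{-(L-n_1)y}.$$

For $R\in\{R_0,R_1\}$, the function $|R|^2e^{-2\psi}$ is subharmonic off the real $\xi$-axis. Averaging it over the disc of radius $y$ about $\xi$ and applying Lemma B.2 gives
$$|R|\le C\gamma^{-2}y^{-1/2}e^{\psi}.$$
Combine these bounds with (5), (8) and $b_0,b_1\le L$. Both integrands are then at most $C\alpha^{-1}\gamma^{-2}y^{-1/2}e^{-\gamma Ly}$. Since $y=\alpha\sin\phi$, each semicircle contributes at most
$$C\gamma^{-2}\int_0^\pi(\alpha\sin\phi)^{-1/2}e^{-\gamma L\alpha\sin\phi}\,d\phi\le\frac{C\gamma^{-2}}{\alpha\sqrt{\gamma L}}\le C\gamma^{5/2}\sqrt L .$$
Taking the supremum over $f$ proves (9).

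**Step IV. Conclusion.** Take $W=[b_0,b_0+(1-x)L]$ for the general claim, and $W=W_x$ for the undamped claim. Given $J$, let $I$ be its largest subinterval satisfying (8), possibly empty. By (6) or (7), $|I|\ge|J\cap W|-C\gamma L$. By (9),
$$\|P(1_Ja_z)\|\le\sqrt{|J|-|I|}+C\gamma\sqrt L .$$
Therefore $Lv(z,J)=|J|-\|P(1_Ja_z)\|^2\ge|I|-C\gamma L$, which gives (2). $\square$

## B.3 Proofs of Theorem 4.2 and Corollary 4.1

Again let $\gamma=\eta^{1/8}$.

**Step I. A difference operator.** Let $q(n)=n(L-n)$, and define on $\mathbb C^L$
$$(\mathcal Lg)(n)=q(n+1)\big(g(n)-g(n+1)\big)+q(n)\big(g(n)-g(n-1)\big).$$
Since $q(0)=q(L)=0$, this operator is well defined and self-adjoint. It maps $n^j$ to $j(j+1)n^j$ plus terms of lower degree. For the polynomial trend, it therefore commutes with $P$, and $\mathcal L\ge k^2$ on the range of $P^\perp$. Hence, for every $g$ and every $E<k^2$,
$$\|P^\perp g\|\le\frac{\|(\mathcal L-E)g\|}{k^2-E}.\tag{10}$$

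**Step II. Short bursts outside $W_x$ are absorbed.** Put $d=|1-z|$, so that $Ld=2/\eta$ and $k=x/\eta$. Let $\ell=L\sqrt\eta\in[1,L]$. Fix a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Set $\chi_j(n)=\chi(n/\ell-j)$ for $j\ell\in[0,L]$.

We have $\chi_j(n\pm1)=\chi_j(n)\pm\chi_j'(n)+O(\ell^{-2})$, as well as $q(n+1)=q(n)+O(L)$ and $|z-\bar z|\le2d$. These give
$$z^{-n}\mathcal L(\chi_ja_z)(n)=d^2q(n)\chi_j(n)+O\big(L^2d/\ell+Ld+L^2/\ell^2\big).$$
The left side vanishes outside $O(\ell)$ positions around $j\ell$. At those positions, $q(n)=q(j\ell)+O(L\ell)$. So with $E_j=d^2q(j\ell)$,
$$\|(\mathcal L-E_j)(\chi_ja_z)\|\le C\eta^{-3/2}\sqrt\ell .$$
If $j\ell$ is at distance $t_jL>0$ from $W_x$, then
$$k^2-E_j=\eta^{-2}\big((2j\ell/L-1)^2-(1-x^2)\big)\ge4t_j^2\eta^{-2}.$$
By (10), $\|P^\perp(\chi_ja_z)\|\le C\sqrt{\eta\ell}/t_j^2$.

**Step III. Summing the bursts.** Let $\varphi$ be the sum of those $\chi_j$ for which $j\ell$ lies in the convex hull of $J$ and $t_j\ge\gamma$. On each side of $W_x$, the $t_j$ have spacing $\sqrt\eta$. Therefore
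$$\|P^\perp(\varphi a_z)\|\le C\sqrt\ell\sum_{n\ge0}\frac{\sqrt\eta}{(\gamma+n\sqrt\eta)^2}\le\frac{C\sqrt\ell}{\gamma}=C\gamma\sqrt L .$$
We have $|1_J-\varphi|\le1$, and this difference is nonzero at no more than $|J\cap W_x|+C\gamma L$ positions. Thus
$$\|P^\perp(1_Ja_z)\|\le\sqrt{|J\cap W_x|+C\gamma L}+C\gamma\sqrt L .$$
Squaring proves part 1.

**Step IV. A repeated real root.** Reversing the window exchanges $r$ and $1/r$, so let $r<1$. Put $s=(1+r)/(1-r)=\eta L$ and $B(\zeta)=(\zeta-r)/(1-r\zeta)$. For $0\le j\le k$, the function $(1-B^j)/(1-\zeta)$ is a polynomial of degree less than $j$ divided by $(1-r\zeta)^j$. Its Taylor coefficients therefore follow $\Lambda$.

The derivative of $\arg B(e^{i\theta})$ is $(1-r^2)/|e^{i\theta}-r|^2$, which lies in $[s-s^3\theta^2,s]$. Given an integer $0\le n\le\min(xL+1,L)$, choose $0\le j\le k$ with $|n-js|\le s$. Since $js\le L$,
$$|e^{in\theta}-B(e^{i\theta})^j|\le\min\{2,\ s|\theta|+Ls^2|\theta|^3\}\le2\min\{1,\ L\eta^{2/3}|\theta|\}.$$
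The generating function of $1_{[0,n)}$ is $(1-\zeta^n)/(1-\zeta)$. By Parseval,
$$\|P^\perp1_{[0,n)}\|^2\le\int\frac{|w^n-B(w)^j|^2}{|1-w|^2}\,dw\le CL\eta^{2/3}.$$
The vector $1_{J\setminus W}$ is a difference of two such indicators. So $\|P^\perp1_J\|\le\sqrt{|J\cap W|}+C\eta^{1/3}\sqrt L$, which proves part 2.

**Step V. The corollary.** Let $\bar x=k/(L\sin(\Delta/2))$. If $\bar x\le1$, every admissible configuration has $x\le\bar x$ and $\eta\le1/k$. Theorem 4.1 gives the lower bound, and the polynomial trend with $z=e^{i\Delta}$ gives the upper bound.

If $\bar x>1$, take the polynomial trend and $z=e^{i\omega}$ with $\omega=2\arcsin(k/L)>\Delta$. Then $x=1$ and $\eta=1/k$, so $0\le v^*\le Ck^{-1/8}$. $\square$

## B.4 Proof of Theorem 4.3

**Step I. Below the threshold.** The vector $f=a_z-Pa_z$ belongs to $\mathbb L_{\Lambda\cup\{z\}}$, and $\|f\|^2=Lv(z)$. Apply Lemma B.2 to this enlarged background, with $m_j=s_j$ for the old roots and $m_0=(1-x)L/2\ge1$ for the root $z$. Then $1-M/L=(1-x)/2$.

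The potentials of the old roots are continuous at $z$ and vanish there. The derivative in Lemma B.1(3) is at most $\frac12\cot(\theta/2)$. Integrating it gives $u_{z,m_0}(ze^{i\theta})\ge\log(m_0\sin(\theta/2))$ for small $\theta>0$. Moreover, $R_0(\zeta)-1/(1-\bar z\zeta)$ is analytic at $z$. Hence the continuous extension of $|R_0|e^u$ is at least $m_0/2$ at $z$.

Average the subharmonic function $|R_0|^2e^{2u}$ over $|\xi|\le1/L$, where $\zeta=ze^{i\xi}$. On this disc, $e^u\le e^{1-\psi}$. Lemma B.2 gives
$$\frac{m_0^2}{4}\le\frac{CL\|f\|^2}{(1-x)^2},$$
which is part 1.

**Step II. Above the threshold.** We may assume $k<L$, since otherwise $v=0$. Let $f$ be a unit vector orthogonal to the polynomials of degree less than $k$. Then $F(\zeta)=\sum_{n<L}\overline{f(n)}\zeta^n$ has a zero of order at least $k$ at $1$, and $|F|\le\sqrt L$ on $\mathbb T$.

Put $m=L/k$ and $\Gamma=\{w\in\mathbb T:s(1,w)\le m\}$. By Lemma B.1(3), the function $\log|F|-ku_{1,m}$ is subharmonic off $\Gamma$. It tends to $-\infty$ at infinity and is at most $\log\sqrt L$ on $\Gamma$. The maximum principle gives $|F(z)|^2\le Le^{2ku_{1,m}(z)}$. Taking the supremum over $f$ yields $v(z)\le e^{2ku_{1,m}(z)}$.

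Finally, substitute $t=m\sin(\theta/2)$ in Lemma B.1(3) and use $d\theta\ge2\,dt/m$. This gives
$$-u_{1,m}(z)\ge\int_{1/x}^1\frac{\sqrt{1-t^2}}{t}\,dt=\operatorname{arcosh}x-\sqrt{1-x^{-2}}.\qquad\square$$

## B.5 Proof of Theorem 4.4

All expectations are conditional on the first $T_0$ observations. The constants $K,K',\nu_0,\nu$ below do not depend on $h$. The case $\tau=\infty$ is covered by the same argument with $\mu=0$. There $\kappa_+=L(\beta-\mu_0)<0$, so part 1 is proved together with part 3.

**Step I. Drift.** For $t\ge T_0+L$,
$$\mathbb E[D(t)]=\|\hat P^\perp\mathbf f_1(t-L+1:t)\|_F^2-L\mu_0 .$$
The exact projection $P^\perp$ annihilates the windows of $\mathbf g$. So $\|P^\perp\mathbf f_1(t-L+1:t)\|_F^2$ equals $L\mu$ plus fixed multiples of $(z_\ell\bar z_{\ell'})^t$ with $\ell\ne\ell'$. These terms have bounded partial sums, and the first $L-1$ scores add only a constant. By Assumption 4.1, every interval $I$ of monitoring times satisfies
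$$\kappa_-|I|-K\le\sum_{t\in I}\mathbb E[D(t)]\le\kappa_+|I|+K.\tag{11}$$

**Step II. Fluctuations.** Let $\bar D(t)=D(t)-\mathbb E[D(t)]$. Each $D(t)+c$ is the squared norm of a Gaussian vector whose mean and covariance are bounded in $t$. Thus $\mathbb Ee^{\nu\bar D(t)}\le e^{K\nu^2}$ for $|\nu|\le\nu_0$.

Scores in the same residue class modulo $L$ are independent. Hölder's inequality across the classes gives $\mathbb E\exp(\nu\sum_I\bar D)\le e^{KL\nu^2|I|}$ for $|\nu|\le\nu_0/L$. By Markov's inequality, for each $\varepsilon>0$ there is $\nu>0$ such that, for all $a\in\mathbb R$,
$$\mathbb P\Big(\pm\sum_{t\in I}\bar D(t)\ge\varepsilon|I|+a\Big)\le e^{-\nu(\varepsilon|I|/2+a)}.\tag{12}$$

**Step III. Negative drift.** An alarm at time $t$ requires an interval $I$ ending at $t$ with $\sum_ID\ge h$. If $\kappa_+<0$, apply (11) and (12) with $\varepsilon=-\kappa_+$, and sum over the lengths of $I$. The probability of an alarm at any given time is then at most $K'e^{-\nu h}$. Hence $\hat\tau-T_0>e^{\nu h}/(2K')$ with probability at least $1/2$. This proves parts 1 and 3.

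**Step IV. Positive drift.** Let $0<\varepsilon<\min(\kappa_-,1)$. If no alarm occurs in the first $n$ steps, then the first $n$ scores sum to less than $h$. For $n\ge(h+K)/(\kappa_--\varepsilon)$, this has probability at most $e^{-\nu\varepsilon n/2}$ by (11) and (12). Summing over $n$ gives $ARL_1\le h/(\kappa_--\varepsilon)+O(1)$.

Conversely, an alarm within $(1-\varepsilon)h/(\kappa_++\varepsilon)$ steps requires an interval with $\sum_I\bar D\ge\varepsilon|I|+\varepsilon h-K$. By (12) and a union bound, this has probability $O(he^{-\nu\varepsilon h})=o(1)$. Letting $h\to\infty$ and then $\varepsilon\to0$ proves part 2. $\square$
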